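# Second-order asymptotics for argmin processes: The size of sup-Wald tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity arguments give the null limit of sup-Wald statistics in LAD and quantile regression when a parameter $\gamma$ is present only under the alternative. This paper studies the accuracy of that limit at a fixed critical value. We assume i.i.d. data, bounded regressors, errors independent of the regressors with a locally Lipschitz density, and normalization by the true asymptotic variance.

Suppose the regressors are Hölder continuous in $\gamma$ in mean square and the linear score has a Gaussian coupling at the rate $n^{-1/2+o(1)}$. Then the excess rejection probability lies between $-n^{-1/2+o(1)}$ and $n^{-1/3+o(1)}$, although the Bahadur remainder has order $n^{-1/4}$. The sup-likelihood-ratio test has error at most $n^{-1/2+o(1)}$. If $\gamma$ is scalar and the regressors are smooth and nondegenerate in $\gamma$, the excess of the sup-Wald test is asymptotic to a positive constant times $n^{-1/3}$, and we identify the constant. For regressors proportional to $(q-\gamma)_+^a$, under conditions on the design, the error is at most $n^{-1/2+o(1)}$ for a threshold ($a=0$) and equals $n^{-3/8+o(1)}$ for a kink ($a=1$). We find the exact exponent for every $a>1/2$.

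*AMS subject classifications:* 62E20, 60G15.

*Keywords:* Argmin process; Convexity argument; Cube root asymptotics; Quantile regression; Size distortion; Threshold regression.

## 1. Introduction

In this paper, we study how well the supremum of an argmin process is approximated by its Gaussian limit. Fix $\tau\in(0,1)$, put $\rho_\tau(t)=t\{\tau-I(t\le0)\}$, and let

$$
(\hat\beta^{(1)}(\gamma),\hat\beta^{(2)}(\gamma))\in\arg\min_{b_1,b_2}\sum_{i=1}^n\rho_\tau\big(y_i-x_i'b_1-g_i(\gamma)'b_2\big),\qquad\gamma\in\Gamma. \tag{1}
$$

Least absolute deviation (LAD) regression is the case $\tau=1/2$. Under the hypothesis that $g_i(\gamma)$ has no effect, $\gamma$ is not identified, and one rejects when the supremum over $\gamma$ of the Wald statistic is large [2,3]. Kato [1] extended the convexity arguments of Pollard [4] to such processes, with approximate critical values for this supremum as one of his motivations. Our question is how far the resulting test is from its nominal size.

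A basic example is threshold regression, where $g_i(\gamma)=x_iI(q_i>\gamma)$ [1,5,6]. Another is the kink model $g_i(\gamma)=(q_i-\gamma)_+$ [7]. In smooth transition models, in searches for a hidden frequency, and in specification tests of Bierens' type [8], $g_i(\gamma)$ is smooth in $\gamma$.

The difficulty is that the normalized estimator differs from its linearization by a remainder of order $n^{-1/4}$ [9,10]. For a single estimator, most of this remainder cancels in distribution; see De Angelis et al. [11], Portnoy [12] and, for the bias, Franguridi et al. [13]. Portnoy also obtained a nearly root-$n$ approximation for the process indexed by the quantile level. When the index enters the regressors, the arguments known to us discard the remainder. They therefore cannot give an error below $n^{-1/4}$, however good the coupling of the linear term may be (see [14,15] for such couplings).

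We show that the remainder has a systematic effect in one direction. At the maximizer of the linear term it is almost centered. The supremum, however, can move to a nearby point where the remainder is more favorable. Up to $n^{-1/2+o(1)}$, the excess rejection probability is an average of the nonnegative gain from this move. Under the assumptions stated below, which include bounded regressors, independent errors and known normalization, this gives the following results.

| Model | Excess rejection probability of the sup-Wald test |
|---|---|
| General, given a coupling of the score (Theorem 1) | between $-n^{-1/2+o(1)}$ and $n^{-1/3+o(1)}$ |
| Smooth and nondegenerate, scalar $\gamma$ (Theorem 2) | $(K+o(1))\{n\tau(1-\tau)\}^{-1/3}$, with $K>0$ |
| $(q-\gamma)_+^a$, $a\ge3/2$ (Theorem 3) | $n^{-1/3+o(1)}$ |
| $(q-\gamma)_+^a$, $1/2<a<3/2$ (Theorem 3) | $n^{-(2a+1)/(8a)+o(1)}$ |
| $(q-\gamma)_+^a$, $0\le a\le1/2$ (Theorem 3) | at most $n^{-1/2+o(1)}$ in absolute value |

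Thus smoother dependence on $\gamma$ makes the test less accurate. In all these models the sup-likelihood-ratio test, which has the same limit, has error at most $n^{-1/2+o(1)}$.

The constant $K$ involves the maximum of Brownian motion minus a parabola, which is familiar from Daniels and Skyrme [16] and Kim and Pollard [17]. Here the parabola is random and comes from the Gaussian limit itself. Several tools are borrowed. Conditioning on rays in Gaussian space is the stratification method of [18]. Detecting near-maximizers by adding an independent copy is an idea from the study of multiple valleys [19]. Separating observations close to the regression surface from the others resembles the preprocessing of Portnoy and Koenker [20].

Section 2 develops the general theory. Section 3 treats smooth models, thresholds and kinks. The Appendix verifies the coupling condition and proves a nondegeneracy lemma.

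We use the following notation. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $n^{-1}$. We write $\xi_n\prec\zeta_n$, or $\xi_n=O_\prec(\zeta_n)$, if for every $\iota>0$ we have $|\xi_n|\le n^\iota\zeta_n$ w.o.p., simultaneously for all values of any free parameters. For non-random sequences this means $|\xi_n|\le n^{o(1)}\zeta_n$. We put $\ell=\log n$, and $C$ denotes constants not depending on $n$. The Euclidean norm is $|\cdot|$, the supremum norm over $\Gamma$ is $\|\cdot\|_\infty$, and $\|\cdot\|_2$ is the $L^2$ norm under the law of the covariates. A dot denotes a derivative in $\gamma$. Suprema are assumed measurable, and the probability space is enlarged when necessary.

## 2. Second-order asymptotics for argmin processes

### 2.1. A general bound

Suppose the null model $y_i=x_i'\beta+\epsilon_i$ holds. The regressors $x_i=x(w_i)\in\mathbb R^p$ and $g_i(\gamma)=g(w_i,\gamma)\in\mathbb R^r$ are functions of a covariate $w_i$, and $\Gamma$ is a compact rectangle in a Euclidean space. Let $\tilde g(\gamma)$ be the residual from the $L^2$ projection of $g(\gamma)$ on $x$, and put

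$$
V(\gamma)=\mathrm E[\tilde g(\gamma)\tilde g(\gamma)'],\qquad \phi(\gamma)=V(\gamma)^{-1/2}\tilde g(\gamma),\qquad z(\gamma)=\begin{pmatrix}\mathrm E[xx']^{-1/2}x\\ \phi(\gamma)\end{pmatrix}.
$$

Then $\mathrm E[z(\gamma)z(\gamma)']=I$. Define

$$
\kappa=\{n\tau(1-\tau)\}^{-1/4},\qquad W_n(\gamma)=\kappa^2\sum_{i=1}^nz_i(\gamma)\{\tau-I(\epsilon_i\le0)\}.
$$

Let $\mathbb W$ be an isonormal Gaussian process on $L^2$, and write $W(\gamma)=\mathbb W(z(\gamma))=(U,X(\gamma))$. The vector $U\in\mathbb R^p$ is independent of the process $X=\mathbb W(\phi)$.

**Assumption 1.**

(i) The pairs $(w_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is independent of $w_i$. Its distribution function $F$ satisfies $F(0)=\tau$ and has a Lipschitz density $f$ near $0$, with $f(0)>0$.

(ii) The functions $x$ and $g$ are bounded. The eigenvalues of the second moment matrix of $(x,g(\gamma))$ are bounded away from zero on $\Gamma$.

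(iii) For some $\alpha>0$ and all $\gamma,\delta$, we have $\big\|\sup_{|\gamma_1-\gamma|\le\delta}|g(\gamma_1)-g(\gamma)|\big\|_2\le C\delta^\alpha$.

(iv) There are couplings such that $\|W_n-W\|_\infty\prec n^{-1/2}$.

Put $\lambda_n=\{\tau(1-\tau)/n\}^{1/2}/f(0)$. The local objective function is

$$
Z_n(u,\gamma)=\frac{f(0)}{\tau(1-\tau)}\sum_{i=1}^n\{\rho_\tau(\epsilon_i-\lambda_nz_i(\gamma)'u)-\rho_\tau(\epsilon_i)\},\qquad u=(u^{(1)},u^{(2)})\in\mathbb R^{p+r}.
$$

Let $\hat u(\gamma)$ be any minimizer. It corresponds to a solution of (1), whose Wald statistic is

$$
\frac{nf(0)^2}{\tau(1-\tau)}\hat\beta^{(2)}(\gamma)'V(\gamma)\hat\beta^{(2)}(\gamma)=|\hat u^{(2)}(\gamma)|^2 .
$$

The square roots of the sup-Wald and sup-likelihood-ratio statistics are

$$
S_n=\sup_\gamma|\hat u^{(2)}(\gamma)|,\qquad S_n^{LR}=\sup_\gamma\Big\{2\min_{u^{(2)}=0}Z_n(u,\gamma)-2\min_uZ_n(u,\gamma)\Big\}^{1/2}.
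$$

Both converge in law to $M=\|X\|_\infty$. Throughout, $c>0$ is a fixed critical value and

$$
\Delta_n(c)=\mathrm P(S_n>c)-\mathrm P(M>c).
$$

**Theorem 1.** *Under Assumption 1,*

$$
-n^{-1/2+o(1)}\le\Delta_n(c)\le n^{-1/3+o(1)},\qquad|\mathrm P(S_n^{LR}>c)-\mathrm P(M>c)|\le n^{-1/2+o(1)}.
$$

Two remarks precede the proof, which occupies the rest of this section.

**Remark 1.** Condition (iv) concerns only a sum of i.i.d. terms. Appendix A.1 verifies it for all models of Section 3, and for smooth regressors with $\Gamma$ of any dimension.

**Remark 2.** Suppose that estimating $V$ and $f(0)$ changes $S_n$ by a relative amount at most $r_n$, except on an event of probability $r_n$. By Proposition 1 and Lemma 3 below, the rejection probability changes by $O_\prec(r_n+n^{-1/2})$. Hence Theorem 2 and the kink case of Theorem 3 remain valid if, for example, $r_n\le n^{-2/5+o(1)}$. This argument preserves the bounds of order $n^{-1/2+o(1)}$ only if $r_n$ is of that order.

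### 2.2. Perturbation of a Gaussian supremum

The variable $M$ is the supremum of the Gaussian variables $v'X(\gamma)$, $|v|=1$, which have unit variance. The anti-concentration inequality of Chernozhukov et al. [21] gives

$$
\sup_y\mathrm P(|M-y|\le t)\le4t(\mathrm EM+1). \tag{2}
$$

We first isolate a one-dimensional component of $X$ with a smooth density. Cut each side of $\Gamma$ into $2^j$ equal parts. Let $\mathcal H_j\subset L^2$ be spanned by the coordinates of the averages of $\tilde g(\gamma)$ over the resulting cells. These spaces increase with $j$. Projecting $\phi(\gamma)$ on $\mathcal H_j$ and on its complement splits $X$ into independent parts $X_j^\parallel+X_j^\perp$.

By (iii), the standard deviations of $X_j^\perp$ are at most $C2^{-j\alpha}$. Dudley's bound and Borell's inequality then show that the increasing events

$$
\Omega_j=\{\|X_i^\perp\|_\infty\le2^{-i\alpha/2}\text{ for all }i\ge j\}
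$$

satisfy $\mathrm P(\Omega_j^c)\le C\exp(-2^{j\alpha}/C)$. We take $j$ so large that $2^{-j\alpha/2}\le c/4$, work on $\Omega_j$, and usually omit the index $j$.

Write $X^\parallel=R\theta$, where $R$ is the norm of the coordinates of $\mathbb W$ in $\mathcal H_j$. Thus $\theta(\gamma)$ is the $L^2$ inner product of $\phi(\gamma)$ with a uniformly distributed unit element of $\mathcal H_j$. The variable $R$ has the $\chi_k$ distribution, where $k=\dim\mathcal H_j$. It is independent of the $\sigma$-field $\mathcal R$ generated by $\theta$ and the restriction of $\mathbb W$ to $\mathcal H_j^\perp$. Note that $U$, $X^\perp$ and $\Omega_j$ are $\mathcal R$-measurable.

By convexity, there is a unique $R_0>0$ such that $Y=R_0\theta+X^\perp$ has $\|Y\|_\infty=c$. Then

$$
X=Y+sY^\parallel,\qquad Y^\parallel=R_0\theta,\qquad s=R/R_0-1 .
$$

Differentiating the $\chi_k$ density shows that the conditional density $\pi$ of $s$ given $\mathcal R$ satisfies

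$$
\sup_{|s|\le1/2}\{\pi(s)+|d\pi(s)/ds|\}\le Ck^2. \tag{3}
$$

Define the *gap* $e(\gamma)=c-|Y(\gamma)|$. On $\Gamma_0=\{\gamma:e(\gamma)\le c/4\}$, put

$$
v(\gamma)=\frac{Y(\gamma)}{|Y(\gamma)|},\qquad m(\gamma)=v(\gamma)'Y^\parallel(\gamma)\in[c/2,5c/4],\qquad\phi_\gamma=v(\gamma)'\phi(\gamma).
$$

Let $\gamma_*$ be a maximizer of $|Y|$, chosen with the largest $m$ in case of ties. A subscript $*$ denotes evaluation at $\gamma_*$. With $d(\gamma)=\|\phi_\gamma-\phi_{\gamma_*}\|_2$, we have $|m(\gamma)-m_*|\le R_0d(\gamma)$.

Let $\nu^{(j)}$ be the measure with density $I_{\Omega_j}\pi(0)/m_*$ with respect to $\mathrm P$. Given $\mathcal R$, $M$ is convex in $s$, with value $c$ and right derivative $m_*$ at $s=0$. Hence $\{c<M\le c+t\}=\{0<s\le s_t\}$, where $s_t\le t/m_*$ and $s_t/t\to1/m_*$. For bounded continuous $\Phi$, dominated convergence gives

$$
\nu^{(j)}(\Phi(Y))=\lim_{t\downarrow0}t^{-1}\mathrm E[\Phi(X);\,\Omega_j,\ c<M\le c+t].
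$$

So the laws of $Y$ under $\nu^{(j)}$ increase to a measure $\nu_c$, which is finite by (2). Changing variables from $s$ to $M$ shows that $\nu_c$ is a version of the density of $M$ at $c$ times the conditional law of $X$ given $M=c$. For measurable $\Phi\ge0$, Fatou's lemma gives

$$
\nu^{(j)}\Big(\liminf_{s\downarrow0}\Phi(Y+sY^\parallel)\Big)\le\liminf_{t\downarrow0}t^{-1}\mathrm E[\Phi(X);\,c<M\le c+t]. \tag{4}
$$

From now on, $j=j(n)$ is the smallest integer with $2^{j\alpha}\ge\ell^4$, and $\nu_n=\nu^{(j(n))}$. Then $\Omega_j$ holds w.o.p., and $k$ is bounded by a power of $\ell$. By (3), every bound $\prec$ under $\mathrm P$ also holds under $\nu_n$. Moreover, $R_0\prec1$ under $\nu_n$, by the decay of the $\chi_k$ density.

The next proposition allows the perturbation to depend on $X$ in a rough way.

**Proposition 1.** *Let $\omega=\omega_n\in[n^{-1},1]$, and let $\mathcal E$ be a $\sigma$-field independent of $\mathbb W$. Let $\eta(\gamma)$, $\gamma\in\Gamma_0$, be $\mathcal R\vee\mathcal E$-measurable with $\mathrm E\sup\eta^2\le n^C$. Let $S(\gamma)$, $\gamma\in\Gamma$, be a process. Suppose that*

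(a) $S(\gamma)-|X(\gamma)|\prec\omega$ *and* $\eta(\gamma)\prec\omega$;

(b) *when $|s|\le1/4$ and $\gamma\in\Gamma_0$, with $D=sm(\gamma)-e(\gamma)+\eta(\gamma)$,*

$$
S(\gamma)-c=D+O_\prec\big(\omega|D|^{1/2}+\omega^2+s^2+e(\gamma)^2\big);
$$

(c) $\mathrm E[\eta_*\mid\mathcal R]\prec\omega^2$.

*Define*

$$
\Xi(\gamma)=\frac{m_*}{m(\gamma)}\eta(\gamma)-\eta_*,\qquad G=\sup_{\gamma\in\Gamma_0}\Big\{\Xi(\gamma)-\frac{m_*}{m(\gamma)}e(\gamma)\Big\}\ge0 .
$$

*Then*

$$
\mathrm P(\sup S>c)-\mathrm P(M>c)=\nu_n(G)+O_\prec(\omega^2). \tag{5}
$$

*Moreover, $\mathrm P(|\sup S-c|\le t)\prec t+\omega^2$.*

**Proof.** Let $L=n^\iota$, and work on the event where (a) and (b) hold with the factor $L$. We may assume $\omega\le L^{-4}$, since otherwise both assertions hold up to a power of $L$. Put

$$
\tilde s=\inf_{\Gamma_0}\frac{e-\eta}{m}=-\frac{\eta_*+G}{m_*}.
$$

Then $|\tilde s|\le2L\omega/c$. We claim that if $|s-\tilde s|>L^4\omega^2$, then $\sup S-c$ has the sign of $s-\tilde s$ and absolute value at least $|s-\tilde s|/C$.

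The convex function $s\mapsto M$ is at most $c/4$ at $s=-1$ and equals $c$ at $s=0$. So $M-c$ has the sign of $s$, and $|M-c|\ge c|s|/2$. By (a), the claim follows when $|s|>C_1L\omega$ with $C_1$ large.

Suppose $|s|\le C_1L\omega$. At points with $e(\gamma)>C_2L\omega$, where $C_2$ is large, we have $S(\gamma)-c\le-L\omega$, and $D<0$ if $\gamma\in\Gamma_0$. At the other points, the error in (b) is at most $|D|/2+CL^3\omega^2$. Since $\sup_{\Gamma_0}D/m=s-\tilde s$, the claim follows again.

Given $\mathcal R\vee\mathcal E$, the number $\tilde s$ is fixed and $s$ has density $\pi$. The claim and (3) give the last assertion. They also give

$$
\mathrm P(\sup S>c)-\mathrm P(s>0)=\mathrm E[-\tilde s\,\pi(0);\Omega_j]+O_\prec(\omega^2)=\nu_n(\eta_*+G)+O_\prec(\omega^2).
$$

Now use $\{s>0\}=\{M>c\}$ and (c). □

Applying (5) to a perturbation whose effect is already known gives a bound on near ties.

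**Lemma 1.** *For $0<\delta\le2$ and $\delta/n\le t\le c/4$,*

$$
\nu_n\big(e(\gamma)\le t\text{ and }d(\gamma)\ge\delta\text{ for some }\gamma\big)\prec t/\delta^2 .
$$

**Proof.** We may assume $\omega=t/\delta\le1$. Let $\tilde X$ be an independent copy of $X$. By Taylor's formula, Proposition 1 applies to $S=|X+\omega\tilde X|$ and $\eta=\omega v'\tilde X$. Since $\sup S$ has the law of $(1+\omega^2)^{1/2}M$, (2) and (5) give $\nu_n(G)\prec\omega^2$.

On the event in the lemma, choose such a point $\gamma$. Given $\mathcal R$, $\Xi(\gamma)$ is centered Gaussian with variance

$$
\omega^2\{(m_*/m-1)^2+(m_*/m)d(\gamma)^2\}\ge2t^2/5 .
$$

Therefore $\mathrm E[G\mid\mathcal R]\ge\mathrm E[(\Xi(\gamma)-5t/2)_+\mid\mathcal R]\ge t/C$. The event thus has measure $O_\prec(\omega^2/t)$. □

### 2.3. Representation of the argmin process

We split the objective function into a Gaussian linear part and an independent nonlinear part. Put $h_n=\ell^2n^{-1/2}$, and let $J_i$ be the indicator of

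$$
F^{-1}(\tau-\tau h_n)\le\epsilon_i\le F^{-1}(\tau+(1-\tau)h_n).
$$

Let $\mathcal E$ be generated by the $J_i$ and the pairs $(w_i,\epsilon_i)$ with $J_i=1$.

Given $\mathcal E$, the pairs $(w_i,I(\epsilon_i\le0))$ with $J_i=0$ are i.i.d. with their original law. Their number $n_0$ satisfies $1-n_0/n\prec\kappa^2$. Apply condition (iv) conditionally on $\mathcal E$, with sample size $n_0$. We obtain a version of $\mathbb W$, *independent of* $\mathcal E$, such that the terms of $W_n$ with $J_i=0$ sum to $W+O_\prec(\kappa^2)$.

For $|u|\le3\ell$, the terms of $Z_n$ with $J_i=0$ are linear in $u$. Let $A(u,\gamma)$ be the centered sum of the other terms. Its gradient is $B(u,\gamma)=\sum_iB_i(u,\gamma)$, where $B_i$ is the centered version of

$$
\kappa^2J_iz_i(\gamma)\{I(\epsilon_i\le\lambda_nz_i(\gamma)'u)-\tau\}.
$$

Before centering, these vectors have total mean $u+O(\ell^2\kappa^2)$. Thus, for $|u|\le3\ell$,

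$$
Z_n(u,\gamma)=\tfrac12|u|^2-u'W(\gamma)+A(u,\gamma)+O_\prec(\kappa^2), \tag{6}
$$

and $Z_n(\cdot,\gamma)$ has a subgradient at $u$ of the form $u-W(\gamma)+B(u,\gamma)+O_\prec(\kappa^2)$.

**Lemma 2.** (a) *For $|u_1|,|u_2|\le3\ell$ and unit vectors $v_1,v_2$, put $\delta=\|u_1'z(\gamma_1)-u_2'z(\gamma_2)\|_2$. Then $B(u_1,\gamma_1)\prec\kappa$ and*

$$
v_1'B(u_1,\gamma_1)-v_2'B(u_2,\gamma_2)\prec\kappa\delta^{1/2}+\kappa\|v_1'z(\gamma_1)-v_2'z(\gamma_2)\|_2+\kappa^2, \tag{7}
$$

$$
A(u_1,\gamma_1)-A(u_2,\gamma_2)\prec\kappa\delta+\kappa^2. \tag{8}
$$

(b) *Uniformly over $\gamma$, over $|u^\circ|\le2\ell$ and over matrices $P$ in a bounded set, the equation*

$$
u=u^\circ-PB(u,\gamma)+O_\prec(\kappa^2) \tag{9}
$$

*has a solution, which is unique up to $O_\prec(\kappa^2)$.*

(c) *Every minimizer $\hat u(\gamma)$ satisfies (9) with $u^\circ=W(\gamma)$ and $P=I$.*

**Proof.** (a) The summands on the left of (7) are bounded by $C\kappa^2$. Their total variance is at most

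$$
Cn\kappa^4\{\lambda_n\delta+h_n\|v_1'z(\gamma_1)-v_2'z(\gamma_2)\|_2^2\}.
$$

The uncentered summands of $A$ are $\kappa^2J_i$-Lipschitz functions of $u'z_i(\gamma)$, so the variance in (8) is at most $n\kappa^4h_n\delta^2$. The variance of $B$ is at most $Cn\kappa^4h_n$. Bernstein's inequality gives all three bounds on any net of mesh $n^{-C}$.

For $C$ large, conditions (i) and (iii) show that the oscillation of a summand over a cell of the net has mean at most $n^{-2}$. By Bernstein's inequality again, these oscillations sum to $O_\prec(\kappa^2)$ in every cell.

(b) Let $L=n^\iota$ be the factor in (a). We use repeatedly the implication

$$
y\le y_0+L\kappa y^{1/2}\quad\Longrightarrow\quad y\le2y_0+L^2\kappa^2. \tag{10}
$$

Together with (7), it gives uniqueness. For existence, iterate the map $u\mapsto u^\circ-PB(u,\gamma)$. Successive step lengths satisfy $y_{i+1}\le CL(\kappa y_i^{1/2}+\kappa^2)$, so eventually $y_i\le CL^2\kappa^2$.

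(c) We have $\|W\|_\infty\le\ell$ w.o.p. Consider the sphere of radius $L^3\kappa^2$ about the solution just constructed. By (7), the subgradient has a positive outward component at every point of this sphere. By convexity, all minimizers lie inside it. □

We now construct $\eta$ for the Wald statistic. For $\gamma\in\Gamma_0$, put $\bar v=(0,v(\gamma))$, $\bar y=(0,Y^\parallel(\gamma))$ and

$$
P(\gamma)=I-\frac{\bar y\bar v'}{m(\gamma)},\qquad u^\circ(\gamma)=(U,Y(\gamma))+\frac{e(\gamma)}{m(\gamma)}\bar y=(U,cv(\gamma))+O(e(\gamma)).
$$

Let $u(\gamma)$ minimize $|u-u^\circ(\gamma)+P(\gamma)B(u,\gamma)|$ over the points of $n^{-1}\mathbb Z^{p+r}$ within distance $1$ of $u^\circ(\gamma)$, with a fixed rule for ties. By Lemma 2, $u(\gamma)$ solves (9). Define

$$
\eta(\gamma)=-\bar v'B(u(\gamma),\gamma). \tag{11}
$$

On the negligible event $|U|>\ell$, put $\eta=0$. Informally, $u(\gamma)$ is the estimator at the value of $s$ for which its Wald statistic reaches the critical value.

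**Lemma 3.** *Proposition 1 applies with $\omega=\kappa$, $S(\gamma)=|\hat u^{(2)}(\gamma)|$ and $\eta$ given by (11). Moreover, $\mathrm E[\eta(\gamma)\mid\mathcal R]\prec\kappa^2$ for all $\gamma\in\Gamma_0$.*

**Proof.** Condition (a) follows from Lemma 2. For (b), omit $\gamma$ from the notation. Up to $O_\prec(\kappa^2)$,

$$
u+B(u)=u^\circ-\bar y\eta/m,\qquad\hat u+B(\hat u)=W=u^\circ+\bar y(s-e/m).
$$

Subtracting, and using (7) and (10), gives

$$
\hat u-u=\bar yD/m+O_\prec(\kappa|D|^{1/2}+\kappa^2).
$$

Since $\bar v'P=0$ and $\bar v'u^\circ=c$, we have $\bar v'u=c+O_\prec(\kappa^2)$. Hence $\bar v'\hat u-c=D+O_\prec(\kappa|D|^{1/2}+\kappa^2)$. Also $\hat u^{(2)}=X+O_\prec(\kappa)$. Its component along $v$ is at least $c/4$, and its orthogonal component is $O_\prec(\kappa+|s|)$. Thus $|\hat u^{(2)}|=\bar v'\hat u+O_\prec(\kappa^2+s^2)$, which proves (b).

For the mean, condition on $\mathcal R$. Define $u_{-i}$ in the same way as $u$, with $B-B_i$ in place of $B$. It is independent of $B_i$, so $\mathrm EB_i(u_{-i})=0$. Since $|B_i|\le C\kappa^2$, it also solves (9), and therefore $u-u_{-i}\prec\kappa^2$. The oscillation of $B_i$ over a fixed ball of radius $L\kappa^2$ has mean at most $CL\kappa^4\lambda_n$. With $L=n^\iota$ it follows that

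$$
|\mathrm EB(u)|\le\sum_{i=1}^n\mathrm E|B_i(u)-B_i(u_{-i})|\le CLn\kappa^4\lambda_n+O(n^{-1})\le CL\kappa^2 .\qquad\square
$$

**Proof of Theorem 1.** By Lemma 3,

$$
\Delta_n(c)=\nu_n(G)+O_\prec(\kappa^2). \tag{12}
$$

Since $G\ge0$, this gives the lower bound.

For the upper bound, put $\eta_0(\gamma)=-\bar v'B((U,cv(\gamma)),\gamma)$. By (7),

$$
\eta(\gamma)=\eta_0(\gamma)+O_\prec(\kappa^{3/2}+\kappa e(\gamma)^{1/2}). \tag{13}
$$

Using (7) once more, together with $|m-m_*|\le R_0d$, we get under $\nu_n$

$$
\Xi(\gamma)\prec\kappa d(\gamma)^{1/2}+\kappa^{3/2}+\kappa e(\gamma)^{1/2}. \tag{14}
$$

In the definition of $G$, the last term is absorbed by half of $(m_*/m)e$, at the cost $O_\prec(\kappa^2)$.

Let $\delta_1\ge\kappa^{2/3}$. Points with $d\le\delta_1$ contribute $O_\prec(\kappa\delta_1^{1/2})$ to $G$. A point with $d\in[\delta,2\delta]$, $\delta\ge\delta_1$, contributes $O_\prec(\kappa\delta^{1/2})$, and it contributes only if $e\prec\kappa\delta^{1/2}$. By Lemma 1, the points with $d\ge\delta_1$ therefore contribute to $\nu_n(G)$ at most

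$$
O_\prec\Big(\sum_{\delta=\delta_1,2\delta_1,\ldots}\kappa\delta^{1/2}\cdot\frac{\kappa\delta^{1/2}}{\delta^2}\Big)=O_\prec(\kappa^2/\delta_1). \tag{15}
$$

The choice $\delta_1=\kappa^{2/3}$ gives $\nu_n(G)\prec\kappa^{4/3}$, as required.

Next let $S(\gamma)$ be the square root of the likelihood ratio statistic at $\gamma$. By Lemma 2, applied also to the model with $x$ alone, the two minimizers are within $O_\prec(\kappa)$ of $(U,X(\gamma))$ and $(U,0)$. Equations (6) and (8) give

$$
S(\gamma)^2=|X(\gamma)|^2-2\{A((U,X(\gamma)),\gamma)-A((U,0),\gamma)\}+O_\prec(\kappa^2).
$$

By (8) and Taylor's formula, conditions (a) and (b) of Proposition 1 hold with

$$
\eta(\gamma)=-c^{-1}\{A((U,cv(\gamma)),\gamma)-A((U,0),\gamma)\}.
$$

This process is exactly centered given $\mathcal R$. Now (8) gives $\Xi\prec\kappa d+\kappa^2$. Points with $d\le\kappa$ contribute $O_\prec(\kappa^2)$ to $\nu_n(G)$. By Lemma 1, each of the $O(\ell)$ remaining dyadic scales contributes $O_\prec(\kappa\delta\cdot\kappa\delta/\delta^2)$. Hence $\nu_n(G)\prec\kappa^2$. □

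## 3. Examples

In this section $\Gamma=[\gamma_L,\gamma_U]$ is an interval, and $\eta$ is given by (11). The following lemma, proved in Appendix A.2, provides the nondegeneracy needed for lower bounds.

**Lemma 4.** *Suppose that $\gamma\mapsto\phi(\gamma)$ is continuously differentiable in $L^2$ and that $X$ has $C^1$ paths. Suppose also that the spans of the coordinates of $\phi(\gamma_1)$ and $\phi(\gamma_2)$ meet only at zero when $\gamma_1\ne\gamma_2$. Then there is a set $\mathcal O$ of paths with $\nu_c(\mathcal O)>0$ such that, for $Y\in\mathcal O$, the point $\gamma_*$ is at distance at least $1/C$ from the endpoints and*

$$
\mathrm E_w\big[\phi_{\gamma_*+\delta}^2\,|\phi_{\gamma_*+\delta}-\phi_{\gamma_*}|\big]\ge\delta/C,\qquad0<\delta\le1/C .
$$

*Here $\mathrm E_w$ integrates over the covariate, with $Y$ fixed.*

### 3.1. Smooth dependence on the parameter

**Assumption 2.**

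(i) Assumption 1(i) holds and $x$ is bounded.

(ii) The function $g(w,\cdot)$ is infinitely differentiable on a neighborhood of $\Gamma$. It and each of its derivatives are bounded uniformly in $w$.

(iii) The coordinates of $(x,g(\gamma),\dot g(\gamma))$ are linearly independent in $L^2$ for every $\gamma$. So are those of $(x,g(\gamma_1),g(\gamma_2))$ for $\gamma_1\ne\gamma_2$.

For example, let $q$ be bounded with a density, let $x=(1,q)'$, and let $\Gamma\subset(0,\infty)$. Then (ii) and (iii) hold for $g=e^{\gamma q}$ and for $g=(\cos\gamma q,\sin\gamma q)'$.

For a path $Y$ with an interior maximizer $\gamma_*$, define

$$
H=-\frac{d^2}{d\gamma^2}|Y(\gamma)|\Big|_{\gamma=\gamma_*},\qquad\sigma^2=c\,\mathrm E_w\big[\phi_{\gamma_*}^2|\dot\phi_{\gamma_*}|\big].
$$

Let $\mathbb B$ be a two-sided standard Brownian motion, and put $\mu=\mathrm E\max_t\{\mathbb B(t)-t^2/2\}$. Numerically, $\mu\approx0.9962$ [22].

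**Theorem 2.** *Under Assumption 2,*

$$
\Delta_n(c)=K(c)\{n\tau(1-\tau)\}^{-1/3}+o(n^{-1/3}),
$$

*where*

$$
K(c)=\mu\int\sigma^{4/3}H^{-1/3}I(\gamma_L<\gamma_*<\gamma_U)\,d\nu_c\in(0,\infty).
$$

**Proof.** Assumption 1 holds, by compactness and Appendix A.1, so we have to evaluate $\nu_n(G)$ in (12). Under $\nu_n$, each derivative of $Y$ and $Y^\parallel$ is $O_\prec(1)$. Hence $d(\gamma)\prec|\gamma-\gamma_*|$. Condition (iii) and compactness give $d(\gamma)\ge|\gamma-\gamma_*|/C$. Letting $n\to\infty$ in Lemma 1, we see that the maximizer is unique $\nu_c$-almost everywhere.

*Step 1: the constant.* Let $Q=|X|$. The Gaussian vector $(X(\gamma),\dot X(\gamma))$ is uniformly nondegenerate. By Bulinskaya's lemma [23], $Q$ almost surely has no degenerate critical point at a positive level. For small $\delta$, each interior critical point contributes $1$ to $(2\delta)^{-1}\int|\ddot Q|I(|\dot Q|<\delta)$.

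Let $\Phi(Y)=(1+|\dot Y(\gamma_*)|)H^{-1/3}I(\gamma_L<\gamma_*<\gamma_U)$, defined in the same way for paths of any supremum norm. For small $t$, Fatou's lemma gives

$$
\mathrm E[\Phi(X);c<M\le c+t]\le\liminf_{\delta\downarrow0}\frac1{2\delta}\int_\Gamma\mathrm E\big[(1+|\dot X|)|\ddot Q|^{2/3};\,|\dot Q|<\delta,\ c<Q<c+2t\big]d\gamma\le Ct .
$$

The last inequality uses the Gaussian density of $(X,\dot X)$ and the fact that, at levels above $c$, the conditional moments of $\ddot Q$ grow polynomially in $(X,\dot X)$. The functional $\Phi$ is lower semicontinuous in $C^2$ at paths with a unique maximizer. By (4), $\nu_c(\Phi)<\infty$. Since $\sigma^2\le C(1+|\dot Y(\gamma_*)|)$, we obtain $K(c)<\infty$. Lemma 4 gives $K(c)>0$.

*Step 2: localization.* Put $\iota=1/100$, $\delta_0=\kappa^{2/3}$ and $\delta_1=n^\iota\delta_0$. By (15), restricting the supremum in $G$ to $|\gamma-\gamma_*|\le\delta_1$ changes $\nu_n(G)$ by $O_\prec(n^{-\iota}\kappa^{4/3})$. Call the restricted supremum $G_1$.

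Suppose $\gamma_*$ is an endpoint. If the derivative of $|Y|$ there has absolute value at least $\delta_0^{1/2}$, then $e(\gamma)\ge\delta_0^{1/2}|\gamma-\gamma_*|/2$ in this range. By (14), $G_1\prec\kappa^2\delta_0^{-1/2}+\kappa^{3/2}$. The remaining endpoint paths have measure at most $C\delta_0^{1/2}$, by (4) and the bounded density of $(Q,\dot Q)$. On them, $G_1\prec\kappa\delta_1^{1/2}$. Thus endpoints contribute $o(\kappa^{4/3})$.

Suppose $\gamma_*$ is interior. Let $T_n=\{t:|t|\le n^\iota,\ \gamma_*+\delta_0t\in\Gamma\}$. Taylor's formula and (13) give

$$
\kappa^{-4/3}G_1=\sup_{t\in T_n}\{\mathbb Z_n(t)-Ht^2/2\}+O_\prec(\kappa^{1/6}),\qquad \mathbb Z_n(t)=\frac{\eta_0(\gamma_*+\delta_0t)-\eta_0(\gamma_*)}{\kappa^{4/3}}. \tag{16}
$$

*Step 3: the local process.* Condition on $\mathcal R$. Let $I_i(\gamma)=I\big(\epsilon_i\le\lambda_nz_i(\gamma)'(U,cv(\gamma))\big)$. The difference $\eta_0(\gamma)-\eta_0(\gamma_*)$ is the centered sum of the i.i.d. terms

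$$
-\kappa^2\phi_{\gamma_*}(w_i)\{I_i(\gamma)-I_i(\gamma_*)\}-\kappa^2J_i(\phi_\gamma-\phi_{\gamma_*})(w_i)\{I_i(\gamma)-\tau\}.
$$

The second part contributes $O_\prec(\delta_0t^2)$ to the variance of $\mathbb Z_n(t)$. In the first part, the threshold for $\epsilon_i$ moves by $c\lambda_n\{\delta_0t\,\dot\phi_{\gamma_*}(w_i)+O_\prec(\delta_0^2t^2)\}$. Up to this error, the intervals swept out are nested for values of $t$ of the same sign, and disjoint for values of opposite signs. Since $n\kappa^4f(0)\lambda_n=\kappa^2$, we obtain on $T_n$

$$
\mathrm{Cov}(\mathbb Z_n(t_1),\mathbb Z_n(t_2))=\sigma^2\mathrm{Cov}(\mathbb B(t_1),\mathbb B(t_2))+O_\prec(n^{2\iota}\delta_0^{1/2}).
$$

The same description shows that the third absolute moments of the suprema of the summands of $\mathbb Z_n$ add up to $O_\prec(\delta_1)$.

By (7), we may replace $T_n$ by a grid of mesh $n^{-1}$ at a cost $O_\prec(\kappa^{2/3})$. We now use Lindeberg's method with a smooth maximum [24]. On the grid, the function $L^{-1}\log\sum_t\exp(Ly_t)$ is within $C\ell/L$ of $\max_ty_t$. The sums of the absolute values of its second and third derivatives are at most $2L$ and $6L^2$. Replace the summands of $\mathbb Z_n$ one at a time by independent copies of $n^{-1/2}\sigma\mathbb B$. The expected maximum in (16) changes by

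$$
O_\prec\big(L^{-1}+Ln^{2\iota}\delta_0^{1/2}+L^2\delta_1\big),
$$

which is $O(n^{-\iota})$ for $L=n^{2\iota}$. Consequently,

$$
\kappa^{-4/3}\nu_n(G)=\int I(\gamma_L<\gamma_*<\gamma_U)\,\mathrm E_{\mathbb B}\sup_{t\in T_n}\{\sigma\mathbb B(t)-Ht^2/2\}\,d\nu_n+o(1).
$$

The integrand is a function of $Y$. By Brownian scaling, the expectation increases to $\mu\sigma^{4/3}H^{-1/3}$. The law of $Y$ under $\nu_n$ increases to $\nu_c$. Monotone convergence completes the proof. □

**Remark 3.** By (2) and Theorem 2, the Prokhorov distance between $\hat u(\cdot)$ and $W(\cdot)$ in the supremum norm is at least $n^{-1/3}/C$ for large $n$. So a nearly root-$n$ approximation, of the kind obtained in [12] for the quantile index, is impossible in this distance for every model satisfying Assumption 2.

### 3.2. Thresholds and kinks

Let $g(\gamma)=x^\circ(q-\gamma)_+^a$, where $a\ge0$ and $t_+^0=I(t>0)$. Here $q\in\mathbb R$ and $x^\circ\in\mathbb R^r$ are functions of $w$.

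**Assumption 3.**

(i) Assumption 1(i) holds.

(ii) The variable $q$ has a density on $[0,1]$ that is bounded above and away from zero, and $\Gamma\subset(0,1)$.

(iii) We have $(x,x^\circ)=\Sigma(q)\xi$, where $\Sigma$ is a Lipschitz matrix function and $\xi$ is a bounded vector with $\mathrm E[\xi\xi'\mid q]=I$.

(iv) The matrix $\mathrm E[x^\circ x^{\circ\prime}\mid q]$ is uniformly positive definite, and $\mathrm E[xx'I(q<\gamma_L)]$ is nonsingular.

The matrix $\Sigma$ need not be square, so the kink model with $x=(1,q)'$ and $x^\circ=1$ is covered. The test in Section 3.3 of [1] corresponds to $a=0$, $x^\circ=x$ and $\tau=1/2$. There $q$ may be transformed to be uniform. Conditions (iii) and (iv) then hold if $x$ is bounded and $\mathrm E[xx'\mid q]$ is Lipschitz and positive definite on $[0,1]$. Condition (iv) excludes the case where $x^\circ$ contains both a constant and $q$.

**Theorem 3.** *Suppose Assumption 3 holds. Then Assumption 1 holds. If $0\le a\le1/2$, then $|\Delta_n(c)|\le n^{-1/2+o(1)}$. If $a>1/2$, then $\Delta_n(c)>0$ for large $n$, and*

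$$
\Delta_n(c)=n^{-\max\{(2a+1)/(8a),\,1/3\}+o(1)}.
$$

Lemma 1 is too weak for the upper bounds. We sharpen it by a localized form of the Mills ratio argument behind Gaussian anti-concentration [25].

**Lemma 5.** *Under Assumption 3, for $n^{-1}\le t\le c/4$ and $0<\delta\le1$,*

$$
\nu_n\big(e(\gamma)\le t\text{ and }|\gamma-\gamma_*|>2\delta\text{ for some }\gamma\big)\prec t/\delta^{a+1/2}.
$$

**Proof.** Decreasing $\delta$ by at most a power of $\ell$, we may assume that $\Gamma$ is divided into dyadic intervals of length $\delta$, with at least two in each cell defining $\mathcal H_j$. We may also assume $t/\delta^{a+1/2}\le\ell^{-2}$. Cover the unit sphere of $\mathbb R^r$ by finitely many caps of radius $1/4$. Fix an interval $\mathcal I=[\gamma_0,\gamma_0+\delta]$ and a cap $\mathcal V$ with center $v_0$. Put $\mathcal I^+=[\gamma_0-\delta,\gamma_0+2\delta]$.

We construct a unit element $\psi\in L^2$, orthogonal to $x$ and $\mathcal H_j$, such that $\hat\psi(\gamma)=\mathrm E[\phi(\gamma)\psi]$ satisfies

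$$
\hat\psi=0\text{ outside }\mathcal I^+,\qquad v'\hat\psi(\gamma)\ge\delta^{a+1/2}/C\quad\text{on }\mathcal I\times\mathcal V. \tag{17}
$$

Take a smooth function $\chi$ supported in $[-1,2]$, equal to $1$ on $[0,1]$, with $\int_{-1}^0\chi=\int_0^2\chi=0$. If $\mathcal I$ is the last interval of its cell, use $\chi(1-\cdot)$ instead. Then $\chi((\cdot-\gamma_0)/\delta)$ has integral zero over every cell.

There is a function $\tilde\chi\in L^2(\mathbb R)$, vanishing on $(2,\infty)$, with $\int(y-\gamma)_+^a\tilde\chi(y)\,dy=\chi(\gamma)$. Indeed, for an integer $i>a+1$, Taylor's formula shows that a constant multiple of $\int(y_1-y)_+^{i-a-2}\chi^{(i)}(y_1)\,dy_1$ has this property. Integration by parts shows that it is $O(|y|^{-a-2})$ at $-\infty$.

Let $\Psi(y)$ be $\mathrm E[x^\circ x^{\circ\prime}\mid q=y]$ multiplied by the density of $q$ at $y$. The function

$$
\psi_0=\delta^{-1/2}\tilde\chi((q-\gamma_0)/\delta)\,x^{\circ\prime}\Psi(q)^{-1}V(\gamma_0)^{1/2}v_0
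$$

has bounded $L^2$ norm, and

$$
\mathrm E[g(\gamma)\psi_0]=\delta^{a+1/2}\chi((\gamma-\gamma_0)/\delta)V(\gamma_0)^{1/2}v_0 .
$$

Subtract a linear combination of the coordinates of $xI(q<\gamma_L)$ to make it orthogonal to $x$. This keeps the norm bounded and leaves the last display unchanged. Normalizing gives $\psi$, and (17) follows from the continuity of $V$.

Write $X^\perp=X^\circ+\zeta\hat\psi$, where $\zeta=\mathbb W(\psi)$ is standard normal and independent of $(\theta,X^\circ)$. We have $\|\hat\psi\|_\infty\le C\ell^{-4}$, because $\psi\perp\mathcal H_j$. So, w.o.p., $\|X^\circ+y\hat\psi\|_\infty\le c/4$ for all $|y|\le\ell+1$. Put

$$
\Lambda(\gamma,v)=\frac{v'\theta(\gamma)}{c-v'X^\perp(\gamma)},\qquad\text{so that}\qquad R_0\Lambda(\gamma,v)=1-\frac{c-v'Y(\gamma)}{c-v'X^\perp(\gamma)}.
$$

Let $\Lambda_1$ be its supremum over $\mathcal I\times\mathcal V$, and let $\Lambda_2$ be its supremum over $\gamma\notin\mathcal I^+$ and $|v|=1$. If the event in the lemma occurs and $(\gamma_*,v_*)\in\mathcal I\times\mathcal V$, then

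$$
0<\Lambda_2\le\Lambda_1\le(1+Ct)\Lambda_2. \tag{18}
$$

Condition on $(\theta,X^\circ)$. By (17), $\Lambda_2$ does not depend on $\zeta$, while $\log\Lambda_1$, when defined, increases in $\zeta$ at a rate at least $\delta^{a+1/2}/C$. Thus the values $|\zeta|\le\ell$ satisfying (18) form an interval $[\zeta_0,\zeta_1]$ of length at most $Ct/\delta^{a+1/2}$, or an empty set. On $(\zeta_0,\zeta_0+1/\ell]$, the normal density varies by a bounded factor and $\Lambda_1>\Lambda_2$. Up to a negligible term, the probability of (18) is therefore at most

$$
C\ell t\delta^{-a-1/2}\,\mathrm P\big(\Lambda_1>\Lambda_2,\ \|X^\perp\|_\infty\le c/4\big).
$$

The last event puts all maximizers of $\Lambda$ in $\mathcal I^+$. It can occur for only a bounded number of pairs $(\mathcal I,\mathcal V)$ at once. Sum over the pairs and use (3). □

**Proof of Theorem 3.** Suppose that a linear combination of $x$, $g(\gamma_1)$ and $g(\gamma_2)$ vanishes, where $\gamma_1<\gamma_2$. Restricting successively to $q<\gamma_L$, to $\gamma_1<q<\gamma_2$ and to $q>\gamma_2$ shows that all its coefficients vanish. With compactness, this gives Assumption 1(ii) and the condition on spans in Lemma 4.

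Put $b=\min(a+1/2,2)$ and $b_1=\min(b,1)$. Direct integration shows that $g$, and hence $\phi$, is Hölder continuous in $L^2$ of every order below $b_1$. If $b>1$, it has an $L^2$ derivative that is Hölder continuous of every order below $b-1$. Under $\nu_n$, the corresponding Hölder norms of $Y$ and $Y^\parallel$ are $O_\prec(1)$. Assumption 1(iii) follows from the monotonicity of $(q-\gamma)_+^a$, and (iv) is proved in Appendix A.1.

Subtract the equations (9) for $u(\gamma)$ and $u_*$, and apply (7) and (10). For $|\gamma-\gamma_*|\le\delta$, this gives

$$
u(\gamma)-u_*\prec\delta^{b_1}+\kappa^2,\qquad |B(u(\gamma),\gamma)-B(u_*,\gamma_*)|+|\Xi(\gamma)|\prec\kappa\delta^{b_1/2}+\kappa^2. \tag{19}
$$

Define $\delta_0$ by $\kappa\delta_0^{b_1/2}=\delta_0^b$. Then $\delta_0^b=\kappa^2$ if $b\le1$, and $\delta_0^b=\kappa^{b/(b-1/2)}$ if $b>1$. These are the rates in the theorem.

*Upper bound.* For $a\ge3/2$, use Theorem 1. Otherwise, repeat the argument leading to (15) with (19) and Lemma 5. Since $b_1\le b$,

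$$
\nu_n(G)\prec\kappa\delta_0^{b_1/2}+\sum_{\delta=\delta_0,2\delta_0,\ldots;\ \delta\le1}\kappa^2\delta^{b_1-b}\prec\delta_0^b .
$$

*Lower bound.* Let $b>1$. Put $\delta=n^{-4\iota}\delta_0$, where $\iota>0$ is so small that $\delta\ge n^{8\iota}\kappa^2$. Write $\varrho=\kappa\delta^{1/2}$.

Condition on $\mathcal R$, with $Y$ in the set $\mathcal O$ of Lemma 4, and put $\gamma_1=\gamma_*+\delta$. Since $\gamma_*$ is a critical point of $|Y|$, we have $e(\gamma_1)\prec\delta^b\le n^{-2\iota}\varrho$. By Lemma 3, $\mathrm E[\Xi(\gamma_1)\mid\mathcal R]\prec\kappa^2$. Therefore

$$
\mathrm E[G\mid\mathcal R]\ge\tfrac12\mathrm E[|\Xi(\gamma_1)|\mid\mathcal R]-O_\prec(n^{-2\iota}\varrho). \tag{20}
$$

We show that $|\Xi(\gamma_1)|\ge n^{-\iota}\varrho$ with conditional probability tending to one.

Let $\bar v_1=(0,v(\gamma_1))$, and define

$$
N(u)=\bar v_*'B(u,\gamma_*)-\bar v_1'B\big(u+c(\bar v_1-\bar v_*),\gamma_1\big).
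$$

By (9) and (19), $u(\gamma_1)=u_*+c(\bar v_1-\bar v_*)+O_\prec(\varrho)$. Let $\tilde u$ be a point of $\kappa^2\mathbb Z^{p+r}$ nearest to $u_*$. By (7),

$$
\Xi(\gamma_1)-N(\tilde u)\prec\kappa\varrho^{1/2}+\kappa\delta+\kappa^2\le3n^{-2\iota}\varrho .
$$

The point $\tilde u$ depends on $B$, so we count its possible values. Let $L$ be a small positive power of $n$. Call a point $u$ of this lattice *admissible* if

$$
|u-u^\circ_*|\le\kappa^{1/2}\qquad\text{and}\qquad|u-u_*^\circ+P_*B(u,\gamma_*)|\le L\kappa^2 .
$$

By (7) and (10), w.o.p. the point $\tilde u$ is admissible and at most $(CL^2)^{p+r}$ points are admissible. We choose $L$ so that this number is at most $n^{\iota/2}$.

Fix a lattice point $u$ with $|u-u_*^\circ|\le\kappa^{1/2}$. Let $\mathcal G_u$ be generated by the $J_i$ and, for $J_i=1$, by $w_i$ and $I(\epsilon_i\le\lambda_nz_i(\gamma_*)'u)$. Admissibility of $u$ is $\mathcal G_u$-measurable. Given $\mathcal G_u$, the variable $N(u)$ is a constant plus a sum of independent Bernoulli variables with coefficients $\pm\kappa^2\phi_{\gamma_1}(w_i)$. The $i$th one records whether $\epsilon_i$ lies between its two thresholds. Its conditional probability $p_i$ is at most $1/2$, by the choice of $h_n$.

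The two thresholds differ by

$$
\lambda_n\big\{c(\phi_{\gamma_1}-\phi_{\gamma_*})+(z(\gamma_1)-z(\gamma_*))'(u-u_*^\circ)\big\},
$$

and the second term in braces has $L^2$ norm $O(\delta\kappa^{1/2})$. By Lemma 4, the i.i.d. sum $\sum_i\kappa^4\phi_{\gamma_1}(w_i)^2p_i$ has mean at least $\varrho^2/C$. Its terms lie in $[0,C\kappa^4]$, and $\varrho^2\ge n^{8\iota}\kappa^4$. Hence the conditional variance of $N(u)$ is at least $\varrho^2/C$ w.o.p. On that event, the Berry–Esseen inequality gives

$$
\mathrm P\big(|N(u)|\le2n^{-\iota}\varrho\mid\mathcal G_u\big)\le C(n^{-\iota}+\kappa^2/\varrho)\le Cn^{-\iota}.
$$

Multiply by the indicator that $u$ is admissible, take expectations, and sum over $u$. We obtain $\mathrm P(|N(\tilde u)|\le2n^{-\iota}\varrho)\le Cn^{-\iota/2}$, which proves the assertion about $\Xi(\gamma_1)$.

Since $\nu_n(Y\in\mathcal O)\to\nu_c(\mathcal O)>0$, (20) yields

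$$
\nu_n(G)\ge n^{-\iota}\varrho/C=n^{-3\iota}\delta_0^b/C .
$$

Here $\iota$ is arbitrarily small, and $\delta_0^b$ exceeds $\kappa^2$ by a positive power of $n$. The result follows from (12). □

**Remark 4.** Theorem 3 does not determine the factors $n^{o(1)}$. For $a\le1/2$ it gives an upper bound only, and makes no claim about the sign of the error.

## Appendix

### A.1. Verification of Assumption 1(iv)

We use two consequences of results of Zaitsev.

**(Z1)** [26] A sum of independent centered vectors in $\mathbb R^k$, each of norm at most $L$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds a given $t$ with probability at most $Ck^3\exp\{-t/(Ck^3L)\}$. The constant is absolute.

**(Z2)** [27] Consider $n$ independent centered vectors of fixed dimension with identity covariance. Suppose they are uniformly bounded, or are i.i.d. with an exponential moment. Then their partial sums can be coupled with a standard Gaussian random walk with maximal error $O_\prec(1)$. In the bounded case, the estimate depends only on the bound and the dimension.

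*Smooth regressors.* Since $z(\gamma)$ is a bounded linear transformation of $(x,g(\gamma))$, it suffices to treat the latter. Multiply $g$ by a smooth cutoff equal to one on $\Gamma$, and expand it in a Fourier series in $\gamma$. The coefficients decay faster than every power, uniformly in $w$. Retaining $n^\iota$ of them changes the score and its Gaussian limit by $O_\prec(n^{-1})$.

By (Z1), the retained coefficients can be coupled, jointly with the score for $x$, so that the resulting uniform error is at most $n^{-1/2+C\iota}$ w.o.p. Let $\iota$ decrease to zero sufficiently slowly. This argument applies to $\Gamma$ of any dimension.

*Thresholds and kinks.* Let $F_q$ be the distribution function of $q$, and put

$$
\mathbb V_n(t)=\kappa^2\sum_{i=1}^n\xi_i\{\tau-I(\epsilon_i\le0)\}I(F_q(q_i)\le t).
$$

Each $W_n(\gamma)$ is the integral against $d\mathbb V_n$ of a matrix function whose supremum and total variation are bounded uniformly in $\gamma$. By integration by parts, it is enough to couple $\mathbb V_n$ with standard Brownian motion.

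Condition on the $q_i$, order the observations, and apply (Z2). At a cost $O_\prec(n^{-1/2})$, the jumps of $\sqrt n\,\mathbb V_n$ are replaced by i.i.d. standard Gaussian vectors independent of the $q_i$. Represent the uniform order statistics as $T_i/T_{n+1}$, where the $T_i$ are the arrival times of a unit Poisson process $\mathcal N$. For $t<1$, the resulting process is $n^{-1/2}\mathcal C(tT_{n+1})$, where $\mathcal C$ is the associated compound Poisson process with standard Gaussian jumps.

Apply (Z2) to the unit increments of $(\mathcal C(y),\mathcal N(y)-y)$. There are independent Brownian motions $\mathbb B_1,\mathbb B_2$ that approximate these processes within $O_\prec(1)$ on $[0,2n]$. Let $T$ be the first time at which $y+\mathbb B_2(y)=n$. The Brownian modulus of continuity gives $T_{n+1}-T\prec1+|T_{n+1}-T|^{1/2}$, and so $T_{n+1}-T\prec1$. Also $T/n-1\prec n^{-1/2}$. Hence

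$$
\mathbb V_n(t)=T^{-1/2}\mathbb B_1(tT)+O_\prec(n^{-1/2}).
$$

The leading term is a standard Brownian motion, because $T$ is independent of $\mathbb B_1$. □

### A.2. Proof of Lemma 4

Since $\mathrm E[\phi\phi']=I$, the matrix $\mathrm E[\dot\phi\phi']$ is antisymmetric. The equation $\dot v_0=\mathrm E[\dot\phi\phi']v_0$ therefore has a solution with $|v_0(\gamma)|=1$. Put $\psi_\gamma=v_0(\gamma)'\phi(\gamma)$.

By the condition on spans, $\psi_\gamma$ is not constant in $\gamma$. Nor is $\psi_\gamma^3$, whose derivative in $L^1$ is $3\psi_\gamma^2\dot\psi_\gamma$. Hence

$$
\mathrm E[\psi_{\gamma_0}^2|\dot\psi_{\gamma_0}|]>0
$$

at some interior point $\gamma_0$.

Consider the path $Y_0(\gamma)=c\,\mathrm E[\phi(\gamma)\psi_{\gamma_0}]$. It satisfies $Y_0(\gamma_0)=cv_0(\gamma_0)$ and $\dot Y_0(\gamma_0)=c\dot v_0(\gamma_0)$. Moreover, $|Y_0(\gamma)|/c$ is the norm of the projection of $\psi_{\gamma_0}$ on the span of $\phi(\gamma)$. It is therefore less than one for $\gamma\ne\gamma_0$.

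Let $\mathcal O$ be a small $C^1$ neighborhood of $Y_0$. For $Y\in\mathcal O$, every maximizer is close to $\gamma_0$. For small $\delta$, the functions $\phi_{\gamma_*+\delta}$ and $(\phi_{\gamma_*+\delta}-\phi_{\gamma_*})/\delta$ are close in $L^2$ to $\psi_{\gamma_0}$ and $\dot\psi_{\gamma_0}$, uniformly over $\mathcal O$. Since $\phi$ is bounded, the asserted inequality follows.

It remains to show that $\nu_c(\mathcal O)>0$. The projections of $\psi_{\gamma_0}$ on $\mathcal H_j$ converge to $\psi_{\gamma_0}$, so the corresponding paths converge to $Y_0$ in $C^1$. Also $X_j^\perp\to0$ in $C^1$ almost surely, by the martingale convergence theorem in that Banach space. Fix a large $j$. With positive probability, $\Omega_j$ occurs and $X_j^\perp$ is small in $C^1$. Independently, and with positive probability, the unit element defining $\theta$ is close to the normalized projection of $\psi_{\gamma_0}$. On the intersection of these events, $Y\in\mathcal O$ and $\pi(0)>0$. Thus $\nu_c(\mathcal O)\ge\nu^{(j)}(Y\in\mathcal O)>0$. □
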